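\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\tb}{\bar{\bm\theta}}
\newcommand{\bz}{\bm z}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Ltz}{L_{\bm\theta\bm z}}
\newcommand{\Lzz}{L_{\bm z\bm z}}
\allowdisplaybreaks

\begin{document}

\title{A One-Step Convergence Proof for Distributionally Robust Stochastic Proximal Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model can be guarded against adversarial data by minimizing its worst expected loss over a Wasserstein ball. For this task, Sadeghi, Wang, Ma, and Giannakis proposed stochastic proximal gradient descent with an $\epsilon$-accurate maximization oracle. Their main theorem bounds the mean squared distance from zero to the subdifferential by an $\mathcal O(1/T)$ term, a variance term, and an oracle term. This paper gives a short proof of that theorem for the whole range of step sizes. Its core is a deterministic inequality for one proximal step, proved in three displayed lines with no auxiliary parameter. Summing the inequality gives an explicit bound whose noise coefficient tends to one as the step size decreases, and the original statement follows by comparing coefficients. The same inequality applies to the descent-ascent variant of the method, whose original guarantee is shown to need a correction.
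\end{abstract}

\section{Introduction}
\label{sec:intro}

Small, deliberate changes to an input can mislead an otherwise accurate classifier \cite{goodfellow}. Distributionally robust learning responds by training against all data distributions within a given transportation cost of the nominal one. By duality \cite{blanchet}, this amounts to perturbing each sample adversarially, with a penalty on the size of the perturbation. Sinha \emph{et al.} \cite{sinha} analyzed stochastic gradient descent when the penalty weight is fixed. Sadeghi \emph{et al.} \cite{source} let the algorithm learn this weight, and allowed a nonsmooth regularizer. Their main result \cite[Thm.~1]{source} says that the resulting stochastic proximal gradient descent (SPGD) approaches stationarity, up to errors caused by sampling and by inexact maximization.\footnote{All references to their statements and proofs concern the July 2020 preprint \cite{source}. The later journal article \cite{journal} is not examined here.}

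Short analyses of noisy proximal steps are available when stationarity is measured by the gradient mapping \cite{ghadimi}. For the distance from zero to the subdifferential, which is the measure in \cite{source}, the closest proofs fall into two groups. The first follows Xu, Jin, and Yang \cite[Thm.~2]{xu}. It sums a descent inequality to bound the squared step lengths, uses descent a second time to bound a subgradient, sums again, and substitutes one sum into the other. The proof in \cite{source} is of this kind and takes about thirty displays. The second group follows Attouch, Bolte, and Svaiter \cite{attouch}. One lemma bounds the step length by the decrease of the objective, and another bounds a subgradient by the step length; see \cite{zhu} for a recent instance. The shortest stochastic version we know is that of Gao, Rodomanov, and Stich \cite[Lemmas~2 and~4]{gao}. It separates the gradient error from the step once in each lemma, and loses a constant factor each time.

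This paper does not separate the error from the step at all. For a suitable vector $\bm q$ and the gradient error $\bm e$, the scaled decrease of the objective plus $\|\bm e\|^2$ is at least $\|\bm q\|^2+\|\bm q+\bm e\|^2$. The same two norms bound a subgradient at the new iterate, so Cauchy--Schwarz finishes the argument.

The tools are classical. Expanding an inner product into squares is familiar for inexact gradient steps without a regularizer \cite{page}, and is applied to another pair of vectors in \cite{xu}. Sum-of-squares bounds on the next subgradient are known for exact difference-of-convex iterations \cite{rotaru}. The treatment of the oracle is that of \cite{sinha}. What we add is the choice of $\bm q$ that reduces the noisy proximal analysis to a single inequality. The contributions are:
\begin{itemize}
\item A three-line proof of a one-step inequality, valid for any gradient error and every step size below $2/L_f$, where $L_f$ is the smoothness constant;
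\item A self-contained proof of \cite[Thm.~1]{source}, together with an explicit version of its bound; and,
\item A counterexample to the descent-ascent guarantee \cite[Thm.~2]{source}, and a corrected guarantee.
\end{itemize}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:spgd} states the inequality and the main theorem, and Section~\ref{sec:spgda} treats descent-ascent. Section~\ref{sec:concl} concludes. The entire proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:thm1}.

\emph{Notation.} Vectors are bold, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\dist(\bm 0,\mathcal S):=\inf_{\bm v\in\mathcal S}\|\bm v\|$. Lipschitz constants are taken to be positive.

\section{Problem Statement}
\label{sec:problem}

Let the parameter set $\Theta$ and the data domain $\mathcal Z$ be nonempty closed convex subsets of Euclidean spaces. Given a loss $\ell$, a transportation cost $c$, and a radius $\rho>0$, put
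\begin{align*}
\psi(\tb,\bzeta;\bz)&:=\ell(\bm\theta;\bzeta)+\gamma\big(\rho-c(\bz,\bzeta)\big),\\
f(\tb)&:=\E_{\bz}\Big[\sup_{\bzeta\in\mathcal Z}\psi(\tb,\bzeta;\bz)\Big].
\end{align*}
Here $\tb:=(\bm\theta,\gamma)$ collects the model and the dual variable, and ranges over $\mathcal X:=\Theta\times[\gamma_0,\infty)$. The robust surrogate of \cite{source} is
\begin{equation}
\min_{\tb}\;F(\tb):=f(\tb)+\bar r(\tb)
\label{eq:problem}
\end{equation}
where $\bar r$ equals a closed convex regularizer $r(\bm\theta)$ on $\mathcal X$, and $\bar r=F=+\infty$ outside $\mathcal X$. We list only those hypotheses of \cite{source} that will be used.

\begin{assumption}
\label{as:cost}
For each $\bz\in\mathcal Z$, the map $c(\bz,\cdot)$ is $\mu$-strongly convex on $\mathcal Z$, with Lipschitz constant $L_c$.
\end{assumption}

\begin{assumption}
\label{as:loss}
For each $\bm\theta\in\Theta$, the maps $\nabla_{\bm\theta}\ell(\bm\theta;\cdot)$ and $\nabla_{\bz}\ell(\bm\theta;\cdot)$ have Lipschitz constants $\Ltz$ and $\Lzz$. Moreover, $\lambda:=\mu\gamma_0-\Lzz>0$.
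\end{assumption}

Since $\ell(\bm\theta;\cdot)-\frac{\Lzz}{2}\|\cdot\|^2$ is concave, $\psi(\tb,\cdot;\bz)$ is $\lambda$-strongly concave for $\tb\in\mathcal X$. It therefore has a unique maximizer $\bzeta_*=\bzeta_*(\tb;\bz)$, and for all $\bzeta\in\mathcal Z$
\begin{equation}
\frac{\lambda}{2}\|\bzeta-\bzeta_*\|^2\le\psi(\tb,\bzeta_*;\bz)-\psi(\tb,\bzeta;\bz).
\label{eq:growth}
\end{equation}
Also, $\nabla_{\tb}\psi=\big(\nabla_{\bm\theta}\ell(\bm\theta;\bzeta),\,\rho-c(\bz,\bzeta)\big)$ is Lipschitz in $\bzeta$ with constant
\begin{equation}
L_\psi:=\big(\Ltz^2+L_c^2\big)^{1/2}.
\label{eq:Lpsi}
\end{equation}

\section{SPGD with an $\epsilon$-accurate Oracle}
\label{sec:spgd}

An $\epsilon$-accurate oracle returns a point $\bzeta\in\mathcal Z$ for which the right-hand side of \eqref{eq:growth} is at most $\epsilon$. The method of \cite{source} evaluates $\nabla_{\tb}\psi$ at such points, and then applies
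\[
\prox_{\alpha\bar r}[\bm v]:=\arg\min_{\bm u}\;\alpha\bar r(\bm u)+\tfrac12\|\bm u-\bm v\|^2 .
\]
Its steps are recalled in Alg.~\ref{alg:spgd}.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{$\tb^0$ with $F(\tb^0)<\infty$, step size $\alpha$, batch size $N$}
\For{$t=0,1,\ldots,T$}{
Sample $\bz_1^t,\ldots,\bz_N^t$ independently\\
Query the oracle at each $(\tb^t,\bz_n^t)$ to get $\bzeta_n^t$\\
$\bm g^t=\frac1N\sum_{n=1}^N\nabla_{\tb}\psi(\tb^t,\bzeta_n^t;\bz_n^t)$\\
$\tb^{t+1}=\prox_{\alpha\bar r}[\tb^t-\alpha\bm g^t]$
}
\caption{SPGD of \cite{source}}
\label{alg:spgd}
\end{algorithm}

\subsection{Convergence of SPGD}

Stationarity is measured by $\dist(\bm 0,\partial F(\tb))$. The Fr\'echet subdifferential $\partial F(\tb)$ consists of all $\bm v$ such that
\[
F(\bm u)\ge F(\tb)+\langle\bm v,\bm u-\tb\rangle-o(\|\bm u-\tb\|)\quad\text{as }\bm u\to\tb .
\]
Let $\bm g_*^t$ denote the average $\bm g^t$ with each $\bzeta_n^t$ replaced by the exact maximizer $\bzeta_*(\tb^t;\bz_n^t)$. The last hypothesis is part of \cite[Assumption~5]{source}.

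\begin{assumption}
\label{as:smooth}
The gradient $\nabla f$ exists and is $L_f$-Lipschitz on $\mathcal X$, and $\E\|\bm g_*^t-\nabla f(\tb^t)\|^2\le\sigma^2$ for all $t$.
\end{assumption}

If the second bound holds for one sample, it holds for the batch by convexity. Unbiasedness is not needed. For $0<\alpha<2/L_f$, define
\begin{equation}
\tau:=\frac{2}{\alpha}-L_f,\qquad \kappa:=1+\frac{9L_f^2}{\tau^2}.
\label{eq:constants}
\end{equation}
The analysis rests on the following deterministic fact.

\begin{lemma}
\label{lem:step}
Let $\nabla f$ be $L_f$-Lipschitz on $\mathcal X$, and let $0<\alpha<2/L_f$. For any $\tb$ with $F(\tb)<\infty$ and any vector $\bm g$, the point $\tb^+:=\prox_{\alpha\bar r}[\tb-\alpha\bm g]$ satisfies
\begin{multline}
\dist(\bm 0,\partial F(\tb^+))^2\\
\le\kappa\Big(\tau\big[F(\tb)-F(\tb^+)\big]+\|\bm g-\nabla f(\tb)\|^2\Big).
\label{eq:step}
\end{multline}
\end{lemma}

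The proof is in Appendix~\ref{app:lemma}. Summing \eqref{eq:step} along the iterates gives the main theorem, as shown in Appendix~\ref{app:thm1}. Part~(ii) is the statement of \cite[Thm.~1]{source}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:smooth} hold, let $0<\alpha<2/L_f$, and let $t'$ be uniform on $\{1,\ldots,T\}$ and independent of the run of Alg.~\ref{alg:spgd}.

(i) With $b:=L_\psi\sqrt{2\epsilon/\lambda}$,
\begin{multline}
\E\big[\dist(\bm 0,\partial F(\tb^{t'}))^2\big]\\
\le\frac{\kappa\tau}{T}\,\E\big[F(\tb^0)-F(\tb^T)\big]+\kappa(\sigma+b)^2 .
\label{eq:explicit}
\end{multline}

(ii) For every $\eta>0$ with $(L_f+\eta)\alpha<2$, there are constants $\beta,\lambda_0>0$, independent of $T$, $\sigma$, and $\epsilon$, such that
\begin{multline}
\E\big[\dist(\bm 0,\partial F(\tb^{t'}))^2\big]\le\Big(\frac2\alpha+\beta\Big)\frac{\Delta_F}{T}+\Big(\frac\beta\eta+2\Big)\sigma^2\\
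+\frac{(\beta+2)(\Ltz^2+\lambda_0L_c)\,\epsilon}{\lambda_0}
\label{eq:original}
\end{multline}
where $\Delta_F:=\E[F(\tb^0)-F(\tb^{T+1})]$. One may take
\begin{equation}
\beta=\frac{2L_f(1+4\alpha L_f)}{2-(L_f+\eta)\alpha}
\label{eq:beta}
\end{equation}
and $\lambda_0$ as in \eqref{eq:lambda0}.
\end{theorem}

Both $\beta$ and $\lambda_0$ have finite positive limits as $\alpha\to0$, so the leading coefficient $2/\alpha$ of \cite{source} is preserved. When $\alpha\le1/(5L_f)$, the right-hand side of \eqref{eq:explicit} is at most
\[
\frac{2\,[F(\tb^0)-\inf F]}{\alpha T}+\frac{10}{9}(\sigma+b)^2 .
\]

\begin{remark}[Reading the original statement]
The condition $(L_f+\eta)\alpha<2$ is implicit in \cite{source}, where it is needed for $\beta$ to be positive. For $\alpha\ge2/L_f$, the bound \eqref{eq:original} can fail whatever the constants (Appendix~\ref{app:examples}). The quantity $\Delta_F$ is written there without the expectation, which it needs because $\tb^{T+1}$ is random. If oracle accuracy is taken to mean $\|\bzeta-\bzeta_*\|^2\le\epsilon$, everything holds with $2/\lambda$ replaced by $1$ in $b$ and in \eqref{eq:lambda0}.
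\end{remark}

\begin{remark}[Values of the constants]
The theorem in \cite{source} leaves $\beta$ and $\lambda_0$ unspecified. Its proof takes $\lambda_0=\lambda$ and a $\beta$ that depends only on $L_f$, $\alpha$, and $\eta$. Our values are different, and some change is unavoidable: Appendix~\ref{app:examples} shows that no pair of that form is valid in general. The reason is that the squared error in the $\gamma$-coordinate scales with $L_c^2$ rather than $L_c$.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
As $\alpha L_f\to0$, the coefficients of the decrease and of the squared error in \eqref{eq:step} behave like $2/\alpha$ and $1$. Chaining the two lemmas of \cite{gao}, as stated there for $\alpha<1/L_f$, gives $12/\alpha$ and $15$; those authors note that convexity of the regularizer improves their constants. Both \cite{xu} and \cite{gao} allow nonconvex regularizers. Our constants use convexity, but the length of the proof does not depend on it; see the end of Appendix~\ref{app:lemma}.
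\end{remark}

\section{Descent-Ascent with a Single Inner Step}
\label{sec:spgda}

Stochastic proximal gradient descent-ascent (SPGDA) \cite{source} runs Alg.~\ref{alg:spgd} with batch size $M$, and replaces the oracle by
\begin{equation}
\bzeta=\Pi_{\mathcal Z}[\bz+\eta\bm h],\qquad
\bm h:=\nabla_{\bzeta}\psi(\tb,\bzeta;\bz)\big|_{\bzeta=\bz}.
\label{eq:ascent}
\end{equation}
Here $c(\bz,\cdot)$ is assumed differentiable. We have added the projection $\Pi_{\mathcal Z}$, which does nothing when the step stays in $\mathcal Z$.

\subsection{Convergence of SPGDA}

The bound in \cite[Thm.~2]{source} has the form $\mathcal O(1/T)+\mathcal O(1/M)$. Such a bound is false, because the bias of \eqref{eq:ascent} is not reduced by averaging over a batch. Appendix~\ref{app:examples} gives an instance in which SPGDA stays at a nonstationary point for all $T$ and $M$. Lemma~\ref{lem:step} does give the following guarantee, proved in Appendix~\ref{app:thm2}.

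\begin{theorem}
\label{thm:spgda}
Let Assumptions~\ref{as:cost} and~\ref{as:loss} hold, and let $\nabla f$ be $L_f$-Lipschitz on $\mathcal X$. Suppose that for each $\tb\in\mathcal X$, the vector $\nabla_{\tb}\psi(\tb,\bzeta_*;\bz)$ has mean $\nabla f(\tb)$ and variance at most $\sigma^2$. Suppose also that $\mathcal Z$ has diameter $D_{\mathcal Z}$, and that $\|\bm h\|\le B_{\mathcal Z}$ in \eqref{eq:ascent}. If $0<\alpha<2/L_f$ and $0<\eta\le1/\lambda$, then SPGDA satisfies \eqref{eq:explicit} with $\sigma/\sqrt M$ in place of $\sigma$, and with
\[
b^2=L_\psi^2\big[(1-\eta\lambda)D_{\mathcal Z}^2+\eta^2B_{\mathcal Z}^2\big].
\]
\end{theorem}

Unlike the claim in \cite{source}, this concerns a random iterate rather than the last one, and its bias term has no factor $1/M$.

\section{Conclusions}
\label{sec:concl}

The convergence theorem for SPGD with an $\epsilon$-accurate oracle was derived from one inequality for a single proximal step. The robust learning problem enters only through a bound on the gradient error, so the same argument covers any inner solver for which such a bound is known. For the one-step inner solver, it gives a corrected guarantee with a bias that larger batches do not remove.

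\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:lemma}

Write $\bm d:=\tb-\tb^+$ and $\bm e:=\bm g-\nabla f(\tb)$. We use two textbook facts \cite[Thm.~6.39 and Lemma~5.7]{beck}. By optimality of the proximal point, $\bm s:=\bm d/\alpha-\bm g$ is a subgradient of the convex function $\bar r$ at $\tb^+$, so $\bar r(\tb)-\bar r(\tb^+)\ge\langle\bm s,\bm d\rangle$. By smoothness, $f(\tb)-f(\tb^+)\ge\langle\nabla f(\tb)-\frac{L_f}{2}\bm d,\bm d\rangle$. Adding them gives $F(\tb)-F(\tb^+)\ge\langle\bm q,\bm d\rangle$, where
\begin{equation}
\bm q:=\bm s+\nabla f(\tb)-\tfrac{L_f}{2}\bm d=\tfrac{\tau}{2}\bm d-\bm e .
\label{eq:q}
\end{equation}
Since $\tau\langle\bm q,\bm d\rangle=2\langle\bm q,\bm q+\bm e\rangle$, this reads
\begin{equation}
\|\bm q\|^2+\|\bm q+\bm e\|^2\le\tau\big[F(\tb)-F(\tb^+)\big]+\|\bm e\|^2 .
\label{eq:squares}
\end{equation}
The vector $\bm s+\nabla f(\tb^+)$ belongs to $\partial F(\tb^+)$, and by \eqref{eq:q} it lies within $\frac32L_f\|\bm d\|$ of $\bm q$. Hence
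\begin{equation}
\dist(\bm 0,\partial F(\tb^+))\le\|\bm q\|+\frac{3L_f}{\tau}\|\bm q+\bm e\| .
\label{eq:dist}
\end{equation}
By Cauchy--Schwarz, the square of the right-hand side is at most $\kappa$ times the left-hand side of \eqref{eq:squares}. \hfill$\square$

\smallskip
The following variant is not needed for Theorem~\ref{thm:main}. If $\bar r$ is nonconvex, $\bm s$ is still a Fr\'echet subgradient at any proximal point $\tb^+$. Comparing the proximal objective at $\tb^+$ and $\tb$ gives $\bar r(\tb)-\bar r(\tb^+)\ge\langle\bm s-\bm d/(2\alpha),\bm d\rangle$. After subtracting $\bm d/(2\alpha)$ from $\bm q$, the same three lines prove \eqref{eq:step} for $\alpha<1/L_f$, with $\tau=1/\alpha-L_f$ and $\kappa=1+(3L_f+1/\alpha)^2/\tau^2$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm1}

\emph{Part (i).} By \eqref{eq:growth}, each oracle output is within $\sqrt{2\epsilon/\lambda}$ of the exact maximizer, so \eqref{eq:Lpsi} gives $\|\bm g^t-\bm g_*^t\|\le b$. By Assumption~\ref{as:smooth} and the triangle inequality in $L^2$,
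\begin{equation}
\E\|\bm g^t-\nabla f(\tb^t)\|^2\le S:=(\sigma+b)^2 .
\label{eq:error}
\end{equation}
Sum \eqref{eq:step} over $t=0,\ldots,T-1$, divide by $T$, and take expectations. This is \eqref{eq:explicit}.

\emph{Part (ii).} It remains to compare coefficients, keeping in mind that $\Delta_F$ may be negative. Sum \eqref{eq:step} over $t=0,\ldots,T$ instead, drop the last distance, and use $T+1\le2T$ to get
\[
\E\big[\dist(\bm 0,\partial F(\tb^{t'}))^2\big]\le\kappa\tau\Big(\frac{\Delta_F}{T}+\frac S\tau\Big)+\kappa S .
\]
The term in parentheses is nonnegative. Indeed, the left-hand side of \eqref{eq:squares} is at least $\|\bm e\|^2/2$, so that $\tau\Delta_F\ge-(T+1)S/2$.

We have $\eta<\tau$, and \eqref{eq:beta} says that $\beta(\tau-\eta)=L_f\tau+9L_f^2$. Thus $\kappa\tau\le2/\alpha+\beta$, and the last display is at most $(2/\alpha+\beta)\Delta_F/T+KS$, where
\[
K:=\kappa+\frac{2/\alpha+\beta}{\tau}=2+\beta\,\frac{2\tau-\eta}{\tau^2}<2+\frac\beta\eta=:K'.
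\]
By Cauchy--Schwarz, $KS\le K'\sigma^2+b^2/(1/K-1/K')$. The last term equals $(\beta+2)\Ltz^2\epsilon/\lambda_0$ for
\begin{equation}
\lambda_0:=(\beta+2)\Big(\frac1K-\frac1{K'}\Big)\frac{\Ltz^2}{L_\psi^2}\cdot\frac\lambda2
\label{eq:lambda0}
\end{equation}
and \eqref{eq:original} follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:spgda}}
\label{app:thm2}

Strong concavity and $\psi(\tb,\bzeta_*;\bz)\ge\psi(\tb,\bz;\bz)$ give $\langle\bm h,\bzeta_*-\bz\rangle\ge\frac\lambda2\|\bzeta_*-\bz\|^2$. As projection is nonexpansive,
\[
\|\bzeta-\bzeta_*\|^2\le\|\bz+\eta\bm h-\bzeta_*\|^2\le(1-\eta\lambda)D_{\mathcal Z}^2+\eta^2B_{\mathcal Z}^2 .
\]
So $\|\bm g^t-\bm g_*^t\|\le b$ by \eqref{eq:Lpsi}. Given $\tb^t$, the $M$ terms of $\bm g_*^t$ are independent and unbiased, whence $\E\|\bm g_*^t-\nabla f(\tb^t)\|^2\le\sigma^2/M$. Therefore \eqref{eq:error} holds with $\sigma/\sqrt M$ in place of $\sigma$, and summing \eqref{eq:step} finishes the proof. \hfill$\square$

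\subsection{Counterexamples}
\label{app:examples}

In all three examples, $\mathcal Z=[-1,1]$, $r=0$, and the data distribution is the point mass at $z=0$. Hence $\sigma=0$.

\emph{1) The restriction $\alpha<2/L_f$ is necessary.} Take $\Theta=\mathbb R$, $\ell=\theta^2/2$, $c=(\zeta-z)^2$, an exact oracle, and $\tb^0=(1,\gamma_0)$. Then $f=\theta^2/2+\gamma\rho$, $L_f=1$, and $\tb^t=((1-\alpha)^t,\gamma_0)$. If $\alpha\ge2$, the left-hand side of \eqref{eq:original} is at least $1$, while the right-hand side is at most $0$.

\emph{2) The constants in the proof of \cite[Thm.~1]{source} must change.} For $A>0$, take $\Theta=\mathbb R$, $\ell=0$, $c=A(\zeta-z)^2$, $\rho=A$, $\gamma_0=1/(2A)$, and $\tb^0=(0,1/A)$. Then $f=A\gamma$. The assumptions hold with $L_f=\Ltz=1$, $\Lzz=1/2$, $\mu=2A$, and $L_c=4A$, so $\lambda=1/2$. At $\tb^0$, the output $\zeta=1$ has accuracy $\epsilon=1$, both in value and in squared distance. It gives $\bm g^t=\bm 0$, so the iterates never move. With $\lambda_0=\lambda$, inequality \eqref{eq:original} becomes $A^2\le2(\beta+2)(1+2A)$. This fails for large $A$ if $\beta$ depends only on $L_f$, $\alpha$, and $\eta$.

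\emph{3) SPGDA has a persistent bias.} Fix $\alpha>0$ and $0<\eta\le1$. Take $\Theta=[-1,1]$, $\ell=1+\zeta$, $c=(\zeta-z)^2/2$, $\rho=\eta^2/2$, $\gamma_0=1$, and $\tb^0=(0,2/\eta)$. Then $\zeta_*=1/\gamma$ and $f=1+\gamma\rho+1/(2\gamma)$. The ascent step returns $\zeta=\eta$, so $\bm g^t=(0,\rho-\eta^2/2)=\bm 0$, and the iterates never move. The hypotheses of \cite[Thm.~2]{source} hold, yet
\[
\dist(\bm 0,\partial F(\tb^t))=\frac{\eta^2}{2}-\frac{\eta^2}{8}=\frac{3\eta^2}{8}
\]
for every $t$ and $M$. No valid bound can therefore tend to zero as $T,M\to\infty$.

\end{document}
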